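# A SHORT PROOF OF THE EDGEWORTH EXPANSION FOR THE STANDARDIZED KERNEL DENSITY ESTIMATOR

Claude

*Autonomous unpublished manuscript*

**Abstract**

Umeno and Maesono (2013) gave an Edgeworth expansion of the standardized kernel density estimator with bandwidth $h=cn^{-1/4}$ and remainder $o(n^{-3/4})$. We give a short, self-contained proof, which uses neither Esseen's smoothing lemma nor a quoted expansion of characteristic functions. We assume that the density is bounded above and away from zero near the point of estimation. The kernel is assumed to have compact support and an integrable fifth power, and to satisfy Cramér's condition. The remainder is then $O((nh)^{-3/2})$ whenever $h\to0$ and $nh\to\infty$, which is $O(n^{-9/8})$ for the bandwidth above. At a point of positive density, these assumptions follow from those of Umeno and Maesono. Under their smoothness assumption we also derive their explicit formula, with three corrections.

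*Key Words and Phrases:* Kernel estimator, Edgeworth expansion, Cramér's condition, Fourier inversion.

## 1. Introduction

Consider independent observations $X_1,\dots,X_n$ from a density $f$. For a kernel $K$ with $\int K=1$ and a bandwidth $h=h_n\to0$, the estimator of Rosenblatt (1956) and Parzen (1962) at a fixed point $x_0$ is

$$\hat f_n(x_0)=\frac1{nh}\sum_{j=1}^nK\Big(\frac{x_0-X_j}{h}\Big).$$

Hall (1991) established its Edgeworth expansion with remainder $O((nh)^{-3/2}+n^{-1})$. He also treated the Studentized estimator, which is not considered here. Umeno and Maesono (2013) took $h=cn^{-1/4}$, proposed other conditions for validity, and made the coefficients explicit. Calonico, Cattaneo and Farrell (2018) extended Hall's work to bias-corrected estimators, and Imai and Nishiyama (2022) extended it to plug-in bandwidths. Our description of Hall's paper follows these later accounts.

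The summands change with $n$, so Cramér's classical theorem does not apply directly. The usual argument has three ingredients:

- the smoothing lemma of Esseen (1945);
- an expansion of the characteristic function on a long interval, as in Gnedenko and Kolmogorov (1968) or Petrov (1975);
- a separate bound beyond that interval, such as Lemma 4.1 of Hall (1991) or conditions (4) and (5) of Umeno and Maesono.

We start instead from one bound for all frequencies. Splitting a uniform component off $f$ shows that the characteristic function of the standardized estimator has modulus at most $\exp\{-c_1\min(t^2,nh)\}$. An expansion is then needed only for $|t|\le(nh)^{1/6}$, where the binomial theorem supplies it. Moreover, no frequencies need to be cut off, so a moving average can replace Esseen's lemma. Beyond Taylor's formula, the only theorem used is Fourier inversion for integrable functions.

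The individual devices are old. The splitting is Doeblin's, and a bound of the form $1-Ch$ for one summand, away from frequency zero, is Hall's. Inequality (4) below goes back to Cramér (1937), and binomial expansion about the normal law to Bergström (1951). Smoothing by a small independent variable is due to Lyapunov. Its uniform version appears, for example, in Vershynin (2026, Lemma 7.1) and He and Cheng (2026). The contribution here is to combine them so that the three ingredients above become three short computations.

Section 2 states the results. Section 3 compares our conditions with those of Umeno and Maesono, and Section 4 contains the proofs.

## 2. Asymptotic expansion

We use the following conditions.

**(A)** $K$ vanishes outside $[-1,1]$, $\int K=1$ and $\int|K|^5<\infty$.

**(B)** In a neighborhood of $x_0$, $f$ is bounded and $f\ge a$ for some $a>0$.

**(C)** The function $\rho(s)=\frac12\int_{-1}^1e^{isK(u)}du$ satisfies $\limsup_{|s|\to\infty}|\rho(s)|<1$.

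Thus (C) is Cramér's condition for $K(U)$, where $U$ is uniform on $[-1,1]$. It involves neither $n$ nor $f$. Put

$$W=K\Big(\frac{x_0-X_1}{h}\Big),\qquad \sigma^2=Var(W),\qquad Z=\frac{W-EW}{\sigma}.$$

The standardized estimator

$$S_n=\frac{\hat f_n(x_0)-E\hat f_n(x_0)}{\sqrt{Var(\hat f_n(x_0))}}$$

is a sum of $n$ independent copies of $Z/\sqrt n$. Its third and fourth cumulants are

$$\lambda_3=\frac{EZ^3}{\sqrt n},\qquad \lambda_4=\frac{EZ^4-3}{n}.$$

Let $\Phi$ and $\phi$ be the standard normal distribution function and density. Define the Hermite polynomials by $\phi^{(k)}=(-1)^kH_k\phi$. The Edgeworth approximation is

$$G_2(y)=\Phi(y)-\phi(y)\Big\{\frac{\lambda_3}{6}H_2(y)+\frac{\lambda_4}{24}H_3(y)+\frac{\lambda_3^2}{72}H_5(y)\Big\}.$$

The following elementary inequality takes the place of Esseen's lemma.

**LEMMA 2.1.** *Let $F$ be a distribution function with finite mean. Let $G(y)=\int_{-\infty}^yg$, where $g$ is real, $|g|\le M$, $\int|yg(y)|dy<\infty$ and $\int g=1$. Write $\varphi(t)=\int e^{ity}dF(y)$ and $\psi(t)=\int e^{ity}dG(y)$. Then, for all $T,\delta>0$,*

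$$\sup_y|F(y)-G(y)|\le M\delta+\frac1{2\pi}\int_{-T}^T\frac{|\varphi(t)-\psi(t)|}{|t|}dt+\frac1{\pi\delta T}\sup_{|t|>T}|\varphi(t)-\psi(t)|.$$

The main result needs no smoothness of $f$.

**THEOREM 2.2.** *Under (A), (B) and (C), if $h\to0$ and $nh\to\infty$, then*

$$\sup_y|P(S_n\le y)-G_2(y)|=O\big((nh)^{-3/2}\big).$$

*For $h=cn^{-1/4}$ with $c>0$, the remainder is $O(n^{-9/8})$, and hence $o(n^{-3/4})$.*

We next center the estimator at $f(x_0)$ and make the coefficients explicit. Put

$$I_{jk}=\frac{(-1)^jf^{(j)}(x_0)}{j!}\int u^jK^k(u)du,\qquad v=I_{02},\qquad r=\frac{I_{12}-f^2(x_0)}{v}.$$

The bias contributes

$$\beta_1=\sqrt{\frac{nh^5}{v}}\,I_{21},\qquad \beta_3=\sqrt{\frac{nh^7}{v}}\Big(I_{31}-\frac r2I_{21}\Big),$$

$$\beta_5=\sqrt{\frac{nh^9}{v}}\Big\{I_{41}-\frac r2I_{31}+\Big(\frac{3r^2}8-\frac{I_{22}}{2v}\Big)I_{21}\Big\},$$

and the cumulants contribute

$$\theta_3=\frac{I_{03}}{\sqrt{nhv^3}},\qquad \theta_5=\frac{h\{I_{13}-3f(x_0)v-\frac32rI_{03}\}}{\sqrt{nhv^3}},\qquad \theta_6=\frac{I_{04}}{nhv^2}.$$

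When $h=cn^{-1/4}$, each $\beta_j$ and $\theta_j$ is a constant multiple of $n^{-j/8}$.

**THEOREM 2.3.** *Let $K$ satisfy (A), (C) and $\int uK(u)du=0$. Suppose that $f(x_0)>0$, that $f^{(5)}(x_0)$ exists, and that $h=cn^{-1/4}$. Then, uniformly in $y$,*

$$P\left(\frac{\hat f_n(x_0)-f(x_0)}{\sqrt{Var(\hat f_n(x_0))}}\le y\right)=\Phi(y)+C_1+C_2+C_3+C_4+O(n^{-7/8}),\tag{1}$$

*where, with all functions evaluated at $y$,*

$$\begin{aligned}
C_1&=-\phi\Big\{\beta_1+\beta_3+\beta_5+\frac{\beta_1^2+2\beta_1\beta_3+\beta_3^2+2\beta_1\beta_5}{2}H_1+\frac{\beta_1^3+3\beta_1^2\beta_3}{6}H_2\\
&\qquad\qquad+\frac{\beta_1^4+4\beta_1^3\beta_3}{24}H_3+\frac{\beta_1^5}{120}H_4+\frac{\beta_1^6}{720}H_5\Big\},\\
C_2&=-\frac\phi6\Big\{(\theta_3+\theta_5)H_2+(\theta_3\beta_1+\theta_3\beta_3+\theta_5\beta_1)H_3+\frac{\theta_3\beta_1^2}{2}H_4+\frac{\theta_3\beta_1^3}{6}H_5\Big\},\\
C_3&=-\frac{\theta_6}{24}\phi H_3,\qquad C_4=-\frac{\theta_3^2}{72}\phi H_5.
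\end{aligned}$$

This is Theorem 2.3 of Umeno and Maesono, with three corrections to the printed coefficients. In their notation:

- The polynomial $y^3-2y^2$ in $C_3$ should be $y^3-3y$.
- In $B_{7/2}$ and $B_{9/2}$, the sum $f'(x_0)\int zK^2(z)dz+f(x_0)$ should end with $f^2(x_0)$.
- The term $3r^2I_{21}/(8\sqrt v)$ should be added to $B_{9/2}$.

Condition (C) is easy to check.

**THEOREM 2.4.** *If $K$ has a continuous, nowhere vanishing derivative on some nonempty open subinterval of $[-1,1]$, then (C) holds. In particular, the Epanechnikov kernel $\frac34(1-u^2)\chi_{[-1,1]}(u)$ meets all the kernel conditions of Theorems 2.2 and 2.3.*

For a symmetric fourth order kernel we have $I_{21}=I_{31}=0$. Then $\beta_1=\beta_3=0$, which gives the following.

**COROLLARY 2.5.** *In Theorem 2.3, suppose also that $K$ is symmetric and $\int u^2K(u)du=0$. Then the right side of (1) is*

$$\Phi-\phi\Big\{\sqrt{\frac{nh^9}{v}}\,I_{41}+\frac{\theta_3+\theta_5}{6}H_2+\frac{\theta_6}{24}H_3+\frac{\theta_3^2}{72}H_5\Big\}+O(n^{-7/8}).$$

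## 3. Comparison of the conditions

This section shows that Theorem 2.2 contains the theorem of the same number in Umeno and Maesono (2013). It is not used in proving the results of Section 2.

Those authors take $h=cn^{-1/4}$, a five times differentiable density, and a second order kernel satisfying (A). Put

$$p_n=P(|X_1-x_0|<h),\qquad J_n(s)=h\int_{-1}^1e^{isK(u)}f(x_0-hu)du.$$

With $s=t/\sqrt n$, their conditions (4) and (5) say that, for some $0<\alpha<1$ and $\gamma>0$,

$$p_n\ge(\gamma+o(1))n^{-\alpha},\qquad \sup_{|s|>s_n}|J_n(s)|=o(n^{-\alpha}).\tag{2}$$

The printed threshold is $s_n=1/(40\mu_5^{3/5})$. We read $\mu_5$ as $E|Z|^5$, as the lemma they quote requires. For $f(x_0)>0$ this threshold has order $n^{-9/40}$, whereas their treatment of the Epanechnikov kernel takes it to have order $n^{9/40}$. We therefore allow an arbitrary threshold.

**PROPOSITION 3.1.** *Suppose that (A) holds, $f^{(5)}(x_0)$ exists and $h=cn^{-1/4}$.*

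*(i) If $f(x_0)>0$ and (2) holds for some sequence $s_n$, then (B) and (C) hold.*

*(ii) With the printed threshold, (2) cannot hold, whatever the value of $f(x_0)$.*

*(iii) Take the Epanechnikov kernel, $f(x)=x^2\phi(x)$ and $x_0=0$. Then (2) holds for every sequence $s_n\to\infty$, but $\sup_y|P(S_n\le y)-G_2(y)|$ is not $o(n^{-3/4})$.*

By (i), Theorem 2.2 gives their conclusion at every point of positive density, for any threshold. Positivity is not listed in their statement, although their proof uses it through the estimate $\mu_5=O(n^{3/8})$. By (ii), assuming it removes no case from the printed statement. By (iii), it cannot be omitted when the larger threshold is used.

## 4. Appendix

Throughout, $n$ is large, and implied constants do not depend on $n$, $t$ or $y$. The symbol $\asymp$ means that the ratio stays between two positive constants.

### Proof of Lemma 2.1

The function $D=F-G$ is integrable, and integration by parts gives its Fourier transform as $(\psi-\varphi)/(it)$. The moving average $\bar D(y)=\frac1{2\delta}\int_{-\delta}^{\delta}D(y+u)du$ is continuous and integrable. Its transform is

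$$\frac{\psi(t)-\varphi(t)}{it}\cdot\frac{\sin\delta t}{\delta t},$$

which is integrable too. Bound the second factor in modulus by $1$ for $|t|\le T$ and by $1/(\delta|t|)$ for $|t|>T$. By Fourier inversion, $\sup|\bar D|$ is at most the sum of the last two terms in the lemma.

Since $F$ is nondecreasing and $|g|\le M$, we have $D(y-u)-Mu\le D(y)\le D(y+u)+Mu$ for $u\ge0$. Averaging over $0\le u\le2\delta$ gives $|D(y)|\le\sup|\bar D|+M\delta$. ∎

### Proof of Theorem 2.2

Put $\varepsilon=(nh)^{-1/2}$, $T=\varepsilon^{-1/3}$ and $\varphi(t)=Ee^{itS_n}$. Note that $1/n=h\varepsilon^2$. By (A) and (B),

$$E|W|^k=h\int|K(u)|^kf(x_0-hu)du\asymp h\qquad(1\le k\le5).$$

Hence

$$\sigma^2\asymp h,\qquad E\big|Z/\sqrt n\big|^k=O(h\varepsilon^k)\quad(2\le k\le5),\qquad \lambda_3=O(\varepsilon),\qquad \lambda_4=O(\varepsilon^2).\tag{3}$$

We have $(\phi H_k)'=-\phi H_{k+1}$, and $\phi H_k$ has Fourier transform $(it)^ke^{-t^2/2}$. So the transform of $dG_2$ is

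$$\psi(t)=e^{-t^2/2}\Big(1+q_3+q_4+\frac{q_3^2}2\Big),\qquad q_k=\frac{\lambda_k(it)^k}{k!}.$$

*Step 1: a bound for all $t$.* There is $c_0>0$ such that

$$1-|\rho(s)|\ge c_0\min(s^2,1)\qquad\text{for all real }s.\tag{4}$$

Indeed, $|\rho(s)|<1$ for $s\ne0$, since $|\rho(s)|=1$ would force $|\rho(ks)|=1$ for all integers $k$, contrary to (C). The ratio $(1-|\rho(s)|)/\min(s^2,1)$ is therefore positive and continuous for $s\ne0$. It tends to $Var(K(U))/2>0$ at zero, and has a positive lower limit at infinity by (C). This proves (4).

By (B), $f$ is the sum of $a\chi_{[x_0-h,x_0+h]}$ and a nonnegative function with integral $1-2ah$. Thus

$$|Ee^{isW}|\le 2ah|\rho(s)|+1-2ah\le\exp\{-2ac_0h\min(s^2,1)\}.$$

Take $s=t/(\sigma\sqrt n)$ and raise to the $n$th power. Since $\sigma^2\asymp h$, there is $c_1>0$ with

$$|\varphi(t)|\le\exp\{-c_1\min(t^2,nh)\}\qquad\text{for all real }t.\tag{5}$$

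*Step 2: expansion for $|t|\le T$.* Here $|\varepsilon t|\le1$, and Taylor's formula gives

$$\begin{aligned}
Ee^{itZ/\sqrt n}&=1-\frac{t^2}{2n}+\frac{(it)^3EZ^3}{6n^{3/2}}+\frac{t^4EZ^4}{24n^2}+O(h|\varepsilon t|^5),\\
e^{t^2/(2n)}&=1+\frac{t^2}{2n}+\frac{t^4}{8n^2}+O(h|\varepsilon t|^5).
\end{aligned}$$

By (3), each term of degree $k\ge2$ is $O(h|\varepsilon t|^k)$. When the two lines are multiplied, everything of degree above four is therefore $O(h|\varepsilon t|^5)=O(\varepsilon^3|t|^5/n)$. The product is $1+w/n$, where

$$w=q_3+q_4+O(\varepsilon^3|t|^5).$$

In particular, $w=O(\varepsilon|t|^3)=O(1)$ and $w^2=q_3^2+O(\varepsilon^3|t|^7)$. Since $\binom nkn^{-k}\le1/k!$, the binomial theorem gives

$$e^{t^2/2}\varphi(t)=\Big(1+\frac wn\Big)^n=1+w+\frac{w^2}2-\frac{w^2}{2n}+O(|w|^3).$$

Here $w^2/n=O(\varepsilon^4t^6)=O(\varepsilon^3|t|^5)$. Consequently

$$\varphi(t)-\psi(t)=O\big(\varepsilon^3(|t|^5+|t|^9)e^{-t^2/2}\big)\qquad(|t|\le T).\tag{6}$$

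*Step 3: inversion.* Apply Lemma 2.1 with $G=G_2$ and $\delta=\varepsilon^3=T^{-9}$. The first term is $O(\varepsilon^3)$, because $M=O(1)$ by (3). The second is $O(\varepsilon^3)$ by (6). For $|t|>T$, (5) and $T^2\le nh$ give $|\varphi(t)|\le e^{-c_1T^2}$, while $\psi(t)=O(e^{-T^2/4})$. The third term is therefore

$$O\big(T^8(e^{-c_1T^2}+e^{-T^2/4})\big)=O(T^{-9})=O(\varepsilon^3).\qquad∎$$

### Proof of Theorem 2.3

Condition (B) holds because $f$ is continuous and positive at $x_0$. Let $b_n=\{E\hat f_n(x_0)-f(x_0)\}/\sqrt{Var(\hat f_n(x_0))}$. By Theorem 2.2, the probability in (1) equals $G_2(y-b_n)+O(n^{-9/8})$.

Taylor's formula for $f$ gives

$$m_k:=h^{-1}EW^k=\sum_{j=0}^4I_{jk}h^j+O(h^5)\qquad(1\le k\le4),$$

with $I_{01}=f(x_0)$ and $I_{11}=0$. Therefore

$$V:=\sigma^2/h=m_2-hm_1^2=v\{1+rh+(I_{22}/v)h^2+O(h^3)\}.$$

Use $(1+x)^{-1/2}=1-\frac12x+\frac38x^2+O(|x|^3)$ and $(1+x)^{-3/2}=1-\frac32x+O(x^2)$ to obtain

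$$\begin{aligned}
b_n&=\frac{\sqrt{nh}\,\{m_1-f(x_0)\}}{V^{1/2}}=\beta_1+\beta_3+\beta_5+O(n^{-7/8}),\\
\lambda_3&=\frac{m_3-3hm_1m_2+2h^2m_1^3}{\sqrt{nh}\,V^{3/2}}=\theta_3+\theta_5+O(n^{-7/8}),\\
\lambda_4&=\frac{m_4+O(h)}{nhV^2}=\theta_6+O(n^{-1}).
\end{aligned}$$

All derivatives of $\phi$ are bounded. So, uniformly in $y$,

$$\begin{aligned}
\Phi(y-b)&=\Phi(y)-\phi(y)\sum_{j=1}^6\frac{b^j}{j!}H_{j-1}(y)+O(|b|^7),\\
(\phi H_k)(y-b)&=\phi(y)\sum_{j=0}^6\frac{b^j}{j!}H_{k+j}(y)+O(|b|^7).
\end{aligned}$$

Substitute these expressions in $G_2(y-b_n)$. Any product of $\beta$'s and $\theta$'s whose subscripts sum to at least $7$ is $O(n^{-7/8})$. After these products are discarded, the four terms of $G_2$ give $\Phi+C_1$, $C_2$, $C_3$ and $C_4$, respectively. ∎

### Proof of Theorem 2.4

Let $L$ be the subinterval. The substitution $z=K(u)$ turns $\int_Le^{isK(u)}du$ into the Fourier transform of an integrable function. It tends to zero by the Riemann–Lebesgue lemma. Hence $\limsup_{|s|\to\infty}|\rho(s)|\le1-|L|/2<1$. For the Epanechnikov kernel take $L=(0,1)$; the other kernel conditions are immediate. ∎

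### Proof of Proposition 3.1

Condition (2) implies

$$\sup_{|s|>s_n}|J_n(s)|/p_n\to0.\tag{7}$$

(i) Since $f(x_0-hu)\to f(x_0)>0$ uniformly for $|u|\le1$, condition (B) holds and $J_n/p_n\to\rho$ uniformly on the real line. Fixing one large $n$ in (7) gives $|\rho(s)|\le1/2$ for all $|s|>s_n$. This proves (C).

(ii) Assume (2). If $f(x_0)=0$, then $f\ge0$ gives $f'(x_0)=0$ and $f''(x_0)\ge0$. In fact $f''(x_0)>0$, since otherwise $p_n=O(h^4)=O(n^{-1})$. Thus $h^{-2}f(x_0-hu)\to f''(x_0)u^2/2$ uniformly for $|u|\le1$, and $J_n/p_n$ converges uniformly to

$$\tilde\rho(s)=\frac32\int_{-1}^1u^2e^{isK(u)}du.$$

Whether $f(x_0)$ is zero or positive, we have $E|W|^k\asymp p_n$ for $1\le k\le5$. Hence $E|Z|^5\asymp p_n^{-3/2}\to\infty$, and the printed threshold tends to zero. By (7), the limit $\rho$ or $\tilde\rho$ vanishes at every $s\ne0$. This is impossible for a characteristic function.

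(iii) Here $p_n\asymp n^{-3/4}$ and $J_n/p_n\to\tilde\rho$ uniformly. The Riemann–Lebesgue lemma gives $\tilde\rho(s)\to0$ as $|s|\to\infty$. So (2) holds with $\alpha=3/4$ whenever $s_n\to\infty$.

For each $k\ge3$, the $k$th cumulant $\lambda_k$ of $S_n$ has order $(np_n)^{1-k/2}$. Thus each moment of $S_n$ is bounded in $n$, and $\lambda_5\asymp n^{-3/8}$. The fifth moments of $S_n$ and $dG_2$ are $\lambda_5+10\lambda_3$ and $10\lambda_3$, respectively.

Put $D(y)=P(S_n\le y)-G_2(y)$. Markov's inequality gives $D(y)=O(|y|^{-15})$ for $|y|\ge1$. Hence, for $R\ge1$,

$$|\lambda_5|=5\Big|\int y^4D(y)dy\Big|\le2R^5\sup|D|+O(R^{-10}).$$

Taking $R=n^{1/20}$ shows that $\sup|D|$ is at least a positive multiple of $n^{-5/8}$. ∎
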